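# Learning Bayesian Networks with an Unknown Ordering: A Sharp Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a sparse Gaussian Bayesian network can be estimated in polynomial time when the variable ordering is unknown. Let the directed acyclic graph (DAG) have $p$ nodes, at most $s\ge p$ edges and in-degree at most $d$, and let the covariance matrix be well conditioned. If the ordering is known, or if time is unlimited, the precision matrix can be estimated from $n$ observations with squared Frobenius error $O(s\log p/n)$. The graphical lasso ignores the ordering and attains $O(sd\log p/n)$. We prove that no polynomial-time estimator avoids the extra factor $d$, up to $p^{o(1)}$. For $s=p$ and $d\le\sqrt p$ this follows from the planted clique conjecture. The partite form of that conjecture gives the whole range $s\le pd$, $sd\le p^{3/2}$. The bound holds even for estimators that do not return a DAG, and for condition numbers arbitrarily close to one. The proof constructs a single covariance matrix whose sparse Cholesky factors encode an arbitrary hidden permutation.

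## 1 Introduction

A Bayesian network (BN) describes a joint distribution through a DAG. Much of the literature on learning BNs searches over variable orderings [2], [3], because in the Gaussian case a fixed ordering reduces the problem to sparse regressions [4], [5]. Since there are $p!$ orderings, several methods replace the search by a relaxation [1], [6], [7].

Dallakyan and Pourahmadi [1] relax the permutation matrix to the Birkhoff polytope and alternate this step with penalized estimation of a Cholesky factor. Given the true permutation, they bound the squared Frobenius error of the precision matrix by $O_P((s+p)\log p/n)$. They leave the unknown permutation as an open problem. Van de Geer and Bühlmann [8] obtain rates of this type without the ordering, but for the global optimum of a combinatorial score. The graphical lasso [9] is efficient and needs no ordering, but it pays for the edges of the moral graph, which can number about $sd$. The question is whether any efficient method can pay only for the edges of the DAG.

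Earlier results do not decide this. NP-hardness of finding an optimal graph [10] does not constrain an estimator that only needs to approximate the distribution. The guarantees in [11], [12] assume equal error variances, which reveal the ordering. The evidence for a gap in sparse regression [13] uses strongly correlated designs, and it concerns a step that is easy under bounded eigenvalues. The ordering example in [14] compares particular convex relaxations, whose sample bounds differ by a constant factor.

We answer the question negatively, under planted clique hypotheses, and identify the efficient rate. Up to logarithms, the attainable errors are as follows.

| | Ordering known | Ordering unknown |
|---|---|---|
| Unlimited time | $s/n$ | $s/n$ |
| Polynomial time | $s/n$ | $sd/n$ |

The upper bounds are standard. Our contribution is the matching lower bound for the last entry (Theorem 1), which has three consequences.

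First, the known-order guarantee of [1] cannot be extended to an unknown permutation by any polynomial-time method. For DAGs with $p$ edges and in-degree $\sqrt p$, consistency is possible with $p^{1+o(1)}$ observations, but the threshold for efficient estimators is $p^{3/2\pm o(1)}$.

Second, if only the in-degree is restricted and $d\le p^{1/4}$, the corresponding sample sizes are $pd$ and $pd^2$.

Third, the ordering alone causes the gap. In the hard models all variables are observed, the covariance is close to the identity in operator norm, and a convex program closes the gap once the ordering is supplied.

Reductions from planted clique to statistical problems were developed in [15]–[19], and we use their Gaussianization technique. The new difficulty is that a fully observed sparse network offers no obvious place to hide a clique. We hide it in the choice among many sparse Cholesky factors of one covariance matrix.

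Section 2 reviews Gaussian BNs, and Section 3 gives the upper bounds. Section 4 constructs the covariance matrix. Section 5 states the lower bound, and Section 6 concludes. All proofs are in the Supplementary.

## 2 Bayesian Networks

Let $X\sim N_p(0,\Sigma)$ and $K=\Sigma^{-1}$. For each permutation matrix $P$ there is a unique lower triangular $L$ with positive diagonal such that
$$PKP^t=L^tL. \tag{1}$$
The coordinates of $LPX$ are the *innovations*: the residuals from regressing each variable on its predecessors, scaled to unit variance. The *parents* of a variable are the predecessors with nonzero regression coefficients. Thus the off-diagonal support of $L$ is the edge set of a DAG according to which the distribution factorizes.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The indicator vector of a set $A$ is $\mathbf 1_A$, and $\mathbf 1_i$ is a coordinate vector. Constants $c,C>0$ depend only on parameters that stay fixed as $p\to\infty$.

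## 3 The Estimation Problem

Let $\mathcal C$ be the class of $p\times p$ covariance matrices satisfying:

- **A1** *Sparsity:* for some $P$, the factor $L$ in (1) has at most $s$ nonzero off-diagonal entries, and at most $d$ in each row.
- **A2** *Bounded eigenvalues:* $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ for a fixed $\kappa>1$.

These models satisfy the model assumptions of [1, Theorem 2]. We observe $n$ independent copies of $X$, with sample covariance $S$. Throughout,
$$s=\lceil p^\sigma\rceil,\qquad d=\lceil p^\alpha\rceil,\qquad n=\lceil p^\nu\rceil$$
for fixed rationals $\alpha>0$ and $\nu>\sigma\ge1$. In particular $(s+p)\log p=o(n)$, which is the scaling in [1]. A polynomial-time estimator may be randomized. It reads the data to polynomially many bits and returns an arbitrary matrix $\hat K$.

**Proposition 1.** *The following bounds on $\|\hat K-K\|_F^2$ are attainable with probability tending to one, uniformly over $\mathcal C$:*

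*a. $Cs\log p/n$ in polynomial time, if $P$ is known;*

*b. $Cs\log p/n$ in unlimited time, if $P$ is unknown;*

*c. $Csd\log p/n$ in polynomial time, if $P$ is unknown, by the graphical lasso constrained to A2.*

## 4 A Covariance Matrix with Many Sparse Orderings

Suppose we add a weak edge from a new source $Y$ to a variable $X_i$. By (1), the column of $K$ indexed by $Y$ changes by a multiple of the $i$th row of $L$. That row depends on the ordering. We arrange that a combination of a few rows is spread over a large set of coordinates, and that the ordering selects this set. The obstacle is that each row has a large diagonal entry, which would expose the new edge. We first show how to cancel it.

### 4.1 Nearly Orthogonal Cholesky Factors

A triangular matrix can be almost orthogonal and still be far from diagonal. This phenomenon is familiar from the similarity theory of nests [20]. We need an explicit version of polylogarithmic size.

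**Lemma 1.** *Fix $\eta\in(0,1/4]$. For every $\delta\in(0,1/2)$ there are an ordered set $\mathcal J=\mathcal J^-\sqcup\mathcal J^+$ of size at most $C\log^3(1/\delta)$, unit vectors $e_\circ,w_\circ$ supported on $\mathcal J^-,\mathcal J^+$ respectively, and a lower triangular $G_\circ$ with unit diagonal, such that*
$$\|G_\circ G_\circ^t-I\|\le\eta,\qquad \|G_\circ e_\circ-w_\circ\|\le\delta,\qquad \|G_\circ^tw_\circ-e_\circ\|\le\delta .$$

Iteration moves a vector through several levels, while the covariance couples only adjacent levels.

**Lemma 2.** *Fix $\eta\in(0,1/4]$ and an integer $\tau\ge1$. For every $\delta\in(0,1/2)$ there are an ordered set $\mathcal I=\mathcal I_0\sqcup\dots\sqcup\mathcal I_\tau$ of size at most $C\log^{3\tau}(1/\delta)$, orthogonal decompositions $F_j:=\mathbb R^{\mathcal I_j}=A_j\oplus B_j$ with $B_0=0$, and symmetric matrices $\Delta_1,\dots,\Delta_\tau$ on $\mathbb R^{\mathcal I}$ with the following properties.*

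*a. $\|\Delta_j\|\le\eta$, and the range of $\Delta_j$ lies in $A_{j-1}\oplus B_j$.*

*b. For $j\ge1$ and $i\in\mathcal I_j$, the span of $\{\mathbf 1_{i'}:i'\in\mathcal I_{j-1},\,i'<i\}$ is the sum of a subspace of $A_{j-1}$ and a subspace of $B_{j-1}$.*

*c. Write $\Lambda:=I+\sum_j\Delta_j=RR^t$, with $R$ lower triangular with positive diagonal. There are unit vectors $e\in F_0$ and $w\in A_\tau$ such that $\|R^{-t}e-w\|\le\delta$.*

Note that the levels $\mathcal I_j$ are interleaved in the order of $\mathcal I$.

### 4.2 A Switching Network

Fix integers $a,b\ge0$ and $r$ with $a+b<r-3$. For a power of two $q\ge2$, put
$$h=q^a,\qquad g=q^b,\qquad D=hg,\qquad N=q^{r-3}.$$
We define an undirected weighted graph with layers $V_0,\dots,V_\tau$. The weights between consecutive layers form matrices $T_j:\mathbb R^{V_{j-1}}\to\mathbb R^{V_j}$.

*Mixing.* Let $V_0$ and $V_1$ be copies of $[N/D]\times[h]$. Nodes of $V_0$ are *hubs*, and the first coordinate is the *block*. Set $T_1=I\otimes H/\sqrt h$, where $H$ is the Sylvester–Hadamard matrix of order $h$.

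*Branching.* In each of the next $b$ steps, join every node to $q$ new nodes with weight $q^{-1/2}$. The last of these layers consists of $N$ *inputs* $(\beta,i,z)\in[N/D]\times[h]\times[g]$. Identify them with $[q]^{r-3}$.

*Routing.* Every permutation of $[q]^{u}$ is a composition of $2u-1$ permutations that change only digit $1,2,\dots,u,\dots,2,1$, respectively. This is the rearrangeability theorem for Beneš networks [21]. We take $u=r-3$ and add one stage for each digit in this list.

Let $\chi_1,\dots,\chi_q\in\{\pm1\}^{2q}$ be the rows of $[H',-H']$, where $H'$ is a Hadamard matrix of order $q$. They are orthogonal, and each has $q$ positive entries. A stage for digit $i$ starts at a layer of *terminals* $x\in[q]^{r-3}$ and adds four layers:
$$x\ \longrightarrow\ \text{selector }(x,y)\ \longrightarrow\ \text{wire }(x,x')\ \longrightarrow\ \text{selector }(x',y')\ \longrightarrow\ \text{terminal }x'.$$
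Here $y,y'\in[2q]$, and $x'$ agrees with $x$ outside digit $i$. The four weights are $q^{-1/2}$ times
$$1,\qquad \chi_{x'_i}(y),\qquad \chi_{x_i}(y'),\qquad 1 .$$
Using a Hadamard sign pattern as an address is borrowed from [22].

Altogether $\tau=1+b+4(2r-7)$, every layer has at most $2qN$ nodes, and $\|T_j\|\le\sqrt2$.

For each bijection $\pi$ from the inputs to $V_\tau$, fix a factorization as above. If a stage sends $x$ to $x'$, call the following nodes *active*: the wire $(x,x')$, the selectors $(x,y)$ before it with $\chi_{x'_i}(y)=1$, and the selectors $(x',y')$ after it with $\chi_{x_i}(y')=1$. All nodes other than wires and selectors are also active.

In the routing layers, the active nodes induce $N$ mutually nonadjacent routes. Along each route, single nodes alternate with groups of $q$ selectors, and every weight is $q^{-1/2}$.

### 4.3 Encoding a Permutation in the Ordering

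Attach to each node $v\in V_j$ a random vector $X_v\in F_j$, with coordinates $X_{v,i}$ for $i\in\mathcal I_j$. Write $\Delta_j$ in blocks on $F_{j-1}\oplus F_j$, and lift it to layers $j-1$ and $j$:
$$\Delta_j=\begin{pmatrix}\Delta_j^-&(\Delta_j^\times)^t\\ \Delta_j^\times&\Delta_j^+\end{pmatrix},\qquad
\tilde\Delta_j=\begin{pmatrix}I\otimes\Delta_j^-&(T_j\otimes\Delta_j^\times)^t\\ T_j\otimes\Delta_j^\times&I\otimes\Delta_j^+\end{pmatrix}.$$
Define
$$\Sigma_0=I+\sum_{j=1}^{\tau}\tilde\Delta_j . \tag{2}$$
This matrix does not depend on $\pi$.

Given $\pi$, order the variables as follows. The variables $X_{v,i}$ of active nodes come first, sorted by $i$, with ties broken arbitrarily. The inactive nodes follow, one whole vector $X_v$ at a time. Let $L_\pi$ be the factor in $\Sigma_0^{-1}=L_\pi^tL_\pi$ that is lower triangular in this order, with positive diagonal.

For a hub $x=(\beta,j)$, let $\varphi_x\in\mathbb R^{V_\tau}$ have entry $H_{ij}/\sqrt D$ at $\pi(\beta,i,z)$ for all $i,z$, and zero elsewhere. These vectors are orthonormal.

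**Lemma 3.** *For every $\pi$:*

*a. $\|\Sigma_0-I\|\le3\eta$, and $\Sigma_0$ acts as the identity on $\mathbb R^{V_\tau}\otimes w$.*

*b. The DAG of $L_\pi$ has in-degree at most $C|\mathcal I|qD$ and at most $C|\mathcal I|^2q^2hN$ edges.*

*c. For every hub $x$, $\ \|L_\pi^t(\mathbf 1_x\otimes e)-\varphi_x\otimes w\|\le\delta$.*

So $|\mathcal I_0|$ new edges into a hub affect the precision matrix at $D$ nodes, and $\Sigma_0$ carries no information about which nodes these are.

## 5 Computational Lower Bounds

Consider testing an Erdős–Rényi graph $G(p,1/2)$ against the same graph with a clique planted on $k=\lfloor p^\gamma\rfloor$ vertices.

- **H1** *Planted clique* (see [15], [18]): The clique is uniformly random. For every fixed $\gamma\in(0,1/2)$ and every randomized polynomial-time test, the sum of the two error probabilities has limit inferior at least one.
- **H2** *Partite planted clique* [19]: The same holds when the vertices are divided into $k$ known parts of nearly equal size, and the clique takes one uniformly random vertex from each part.

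In [19] the parts have exactly equal size. Adding at most one new vertex to each part and shuffling within parts gives the form above.

Suppose $1\le\sigma\le1+\alpha$ and $\sigma+\alpha\le3/2$, and fix $\varepsilon\in(0,1)$. Choose an integer $r>\max(15/\varepsilon,6/\alpha)$. Let $q$ be the largest power of two with $q^r\le p$, and set
$$a=\max\{0,\lfloor(\sigma-1)r\rfloor-5\},\quad b=\lfloor\alpha r\rfloor-5-a,\quad \eta=\tfrac14(1-\kappa^{-1}),\quad\delta=p^{-3}.$$
Also put
$$m=hD,\qquad k=\lfloor p^{1/2-1/r}\rfloor,\qquad \ell=\lceil2p/k\rceil,\qquad M=m\ell .$$
Then $q\asymp p^{1/r}$, $\ell\asymp q\sqrt p$, and $|\mathcal I|$ is polylogarithmic in $p$. Comparing exponents gives
$$q\le D\le dq^{-5},\quad hN\le sq^{-3},\quad m\le\sqrt p\,q^{-5},\quad M=o(N),\quad Nm\ge c\,sd\,p^{-15/r}. \tag{3}$$

We now define a random model. Add $M$ variables $Y$, divided into $h$ known classes of size $D\ell$. Call the first half of the blocks, and their hubs, *live*. Draw $\pi$ uniformly. Independently, for each live hub $x=(\beta,j)$, draw a uniform $D$-subset $\mathcal Y_x$ of class $j$. With $\mu=1/\log p$ and $\theta=\mu/(3\sqrt n)$, put
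$$\Theta=\sqrt D\sum_{x\text{ live}}\varphi_x\mathbf 1_{\mathcal Y_x}^t,\qquad
E=\theta\sqrt D\sum_{x\text{ live}}(\mathbf 1_x\otimes e)\mathbf 1_{\mathcal Y_x}^t .$$
The matrix $\Theta\in\{0,\pm1\}^{N\times M}$ contains one $D\times m$ submatrix of signs for each live block, and these occupy disjoint rows. Consider the structural equation model
$$Y\sim N(0,I),\qquad L_\pi X=EY+\xi, \tag{4}$$
where $\xi$ is standard normal and independent of $Y$. It has $o(p)$ variables. Add independent standard normal variables to reach dimension $p$, and let $\Sigma^*=(K^*)^{-1}$ be the resulting covariance. Write $\Theta\otimes w$ for the matrix with columns $\Theta_{\cdot y}\otimes w$, placed in layer $\tau$.

**Lemma 4.**

*a. With probability tending to one, $\Sigma^*\in\mathcal C$.*

*b. $\|K^*_{XY}+\theta\,\Theta\otimes w\|_F\le\theta/p$.*

*c. Let $Z$ be an $N\times M$ standard Gaussian matrix. A randomized polynomial-time map, which knows neither $\pi$ nor the $\mathcal Y_x$, turns $\mu\Theta+Z$ into data within total variation $o(1)$ of $n$ independent draws from $N(0,\Sigma^*)$. The error is uniform in $\pi$ and the $\mathcal Y_x$.*

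An accurate estimate of $K^*$ therefore denoises $\Theta$, which has nearly $sd$ nonzero entries. We show that this would find a planted clique.

**Theorem 1.** *Let $1\le\sigma\le1+\alpha$ and $\sigma+\alpha\le3/2$. Assume H1 if $\sigma=1$, and H2 if $\sigma>1$. Then, for every $\kappa>1$, $\nu>\sigma$ and $\varepsilon>0$, every polynomial-time estimator satisfies*
$$\inf_{\Sigma\in\mathcal C}\ \mathbb P_\Sigma\Big(\|\hat K-\Sigma^{-1}\|_F^2\le p^{-\varepsilon}\,\frac{sd}{n}\Big)\longrightarrow0 .$$

This matches Proposition 1(c) up to $p^{o(1)}$.

**Corollary 1.** *Under the assumptions of Theorem 1, consider uniform consistency over $\mathcal C$ in Frobenius norm or in Kullback–Leibler (KL) divergence. With a known ordering or unlimited time, it is attainable for every $\nu>\sigma$. With an unknown ordering and polynomial time, it is attainable if $\nu>\sigma+\alpha$ and unattainable if $\nu<\sigma+\alpha$.*

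The two examples in the Introduction are $(\sigma,\alpha)=(1,1/2)$, which uses H1, and $\sigma=1+\alpha$ with $\alpha\le1/4$, which uses H2.

## 6 Conclusion

In the range of Theorem 1, an unknown ordering costs efficient estimators a factor equal to the in-degree. No polynomial-time relaxation of the permutation space can improve on the graphical lasso there by a power of $p$.

The theorem is conditional on H1 or H2, while Lemmas 1–4 are unconditional. It is a worst-case statement, and the hard models contain weak edges, so it leaves room for guarantees under signal-strength or variance assumptions. Two questions remain open: the efficient rate when $sd>p^{3/2}$, and whether H1 suffices when $\sigma>1$.

---

# Supplementary: Proofs

We use standard Gaussian concentration inequalities, which can be found in [23].

## Proof of Proposition 1

Suppose a feasible point $x_0$ has at most $u$ nonzero entries, and that on the feasible set
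$$f(x_0+\Delta)\ge f(x_0)-\lambda\|\Delta\|_1+c\|\Delta\|_F^2 .$$
If $x_0+\Delta$ minimizes $f+\lambda\|\cdot\|_1$, then $c\|\Delta\|_F^2\le2\lambda\|\Delta_{\operatorname{supp}x_0}\|_1$. Hence
$$\|\Delta\|_F\le2\lambda\sqrt u/c. \tag{5}$$
We take $\lambda=C\sqrt{\log p/n}$.

**(a)** Let $P=I$ and $f(L)=\operatorname{tr}(LSL^t)-2\sum_j\log L_{jj}$. Since $L\Sigma=L^{-t}$ is upper triangular, the gradient at the true $L$ is the lower triangular part of $2L(S-\Sigma)$. With probability tending to one, its entries are at most $\lambda$ in absolute value and $S\succeq I/(2\kappa)$. Then (5) applies with $u=s+p$. The estimator $\hat K=\hat L^t\hat L$ inherits the bound, because $\|L\|\le\sqrt\kappa$ and $\|\hat L-L\|_F\to0$.

**(b)** Enumerating permutations and supports, and discretizing the entries of $L$, shows that $\mathcal C$ has a Frobenius $1/n$-net $\mathcal N\subset\mathcal C$ with $\log|\mathcal N|\le Cs\log p=o(n)$. Let $\hat\Sigma$ and $\Sigma'$ be its nearest points to $S$ and $\Sigma$. By Bernstein's inequality for Gaussian quadratic forms and a union bound, with probability tending to one,
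$$\|\hat\Sigma-\Sigma\|_F^2\le n^{-2}+2\langle S-\Sigma,\hat\Sigma-\Sigma'\rangle\le n^{-2}+C\sqrt{\frac{s\log p}{n}}\,\|\hat\Sigma-\Sigma'\|_F .$$
This gives the bound for $\hat\Sigma$, and inversion is Lipschitz under A2.

**(c)** As in [9], take $f(K)=\operatorname{tr}(SK)-\log\det K$. It is strongly convex on $\kappa^{-1}I\preceq K\preceq\kappa I$, and its gradient at the truth is $S-\Sigma$. If $d_j$ are the in-degrees, $K$ has at most $\sum_j(d_j+1)^2\le(d+1)(s+p)$ nonzero entries. Apply (5). ∎

## Proof of Lemma 1

Choose a rational $\lambda_0\in(0,1)$ with $\pi^2/(8\operatorname{artanh}\lambda_0)\le\frac12\log(1+\eta)$. For an integer $u\ge1$, let $\rho=\lambda_0^{1/u}$ and
$$\psi(z)=\Big(\frac{1-z}{1-\rho z}\Big)^{u},\qquad
f(z)=\exp\Big\{\frac{\mathrm i\pi}{2}\Big(1-\frac{\operatorname{artanh}(\lambda_0\psi(z))}{\operatorname{artanh}\lambda_0}\Big)\Big\}.$$
On the unit circle, $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$. Hence $|\lambda_0\psi|\le\sqrt{\lambda_0}$ on the closed disc, and $f$ is analytic there. Since $|\operatorname{Im}\operatorname{artanh}|<\pi/4$ on the open disc,
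$$f(0)=1,\qquad(1+\eta)^{-1/2}\le|f|\le(1+\eta)^{1/2},\qquad|f-\mathrm i|\le C|\psi| . \tag{6}$$
The last bound holds because $f$ is a Lipschitz function of $\lambda_0\psi$ that equals $\mathrm i$ at zero. Its constant does not depend on $u$.

Let $n_0=\lceil4u^3/(1-\lambda_0)^2\rceil$. As $1-\rho\ge(1-\lambda_0)/u$, we have $n_0\ge4u/(1-\rho)^2$. Put $v_0(z)=((1+z)/2)^{n_0}$. On the circle, with $x=|1-z|/2$,
$$|\psi v_0|\le\Big(\frac{2x}{1-\rho}\Big)^u\exp(-n_0x^2/2)\le\exp(-u/2),$$
since the middle expression is largest at $x^2=u/n_0$. The coefficients of $v_0$ sum to one, so $\|v_0\|_{L^2}\ge(n_0+1)^{-1/2}$. For $v=v_0/\|v_0\|_{L^2}$ and $u=\lceil C\log(1/\delta)\rceil$, it follows that
$$\|(f-\mathrm i)v\|_{L^2}\le\delta. \tag{7}$$

Let $M_f$ be multiplication by $f$, compressed to polynomials of degree at most $n_0$. In the monomial basis it is lower triangular with unit diagonal, and its inverse is $M_{1/f}$. By (6), its singular values lie between $(1+\eta)^{-1/2}$ and $(1+\eta)^{1/2}$. Its adjoint is the compression of multiplication by $\bar f$. Thus (7) gives
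$$\|M_fv-\mathrm iv\|\le\delta,\qquad\|M_f^*(\mathrm iv)-v\|\le\delta .$$

Let $G_\circ$ be the real form of $M_f$, with the real and imaginary parts of each coordinate listed consecutively. Let $\mathcal J^-$ index the real parts and $\mathcal J^+$ the imaginary parts. Since $v$ has real coefficients, $e_\circ=v$ and $w_\circ=\mathrm iv$ have the required supports. ∎

## Proof of Lemma 2

We first prove, by induction on $\tau$, a version in which the inequality in (c) is replaced by the following: some lower triangular $G$ with unit diagonal satisfies
$$\|GG^t-\Lambda\|\le C\delta,\qquad\|G^tw-e\|\le C\delta. \tag{8}$$
For $\tau=0$, take one index and $G=\Lambda=e=w=1$.

With $Q=I-w_\circ w_\circ^t$, put $\Delta_\circ=Q(G_\circ G_\circ^t-I)Q$. By Lemma 1,
$$\|\Delta_\circ\|\le\eta,\qquad\Delta_\circ w_\circ=0,\qquad G_\circ G_\circ^t=I+\Delta_\circ+O(\delta).$$

Given a system for $\tau-1$, replace each index of $\mathcal I_0$ by a consecutive copy of $\mathcal J$. Primes denote the new system. Its levels are
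$$\mathcal I_0'=\mathcal I_0\times\mathcal J^-,\qquad\mathcal I_1'=\mathcal I_0\times\mathcal J^+,\qquad\mathcal I'_{j+1}=\mathcal I_j\quad(j\ge1).$$
Let $U$ be the isometry that sends $\mathbf 1_i$ to $\mathbf 1_i\otimes w_\circ$ for $i\in\mathcal I_0$ and fixes the other coordinates. Put $A_0'=F_0'$ and $A_1'=F_0\otimes w_\circ$, let $B_1'$ be the complement of $A_1'$ in $F_1'$, and keep the remaining decompositions. Define
$$\Delta_1'=I\otimes\Delta_\circ,\qquad\Delta'_{j+1}=U\Delta_jU^t,\qquad e'=e\otimes e_\circ,\qquad w'=Uw .$$

Then (a) holds and $w'\in A'_\tau$. Property (b) is trivial for $j=1$ and inherited for $j\ge3$. For $j=2$, each copy of $\mathcal J$ lies wholly before or wholly after $i$, and the splitting $A_1'\oplus B_1'$ respects the copies.

Next let
$$G_1=(I\otimes G_\circ)\oplus I,\qquad G_2=I+U(G-I)U^t,\qquad G'=G_2G_1 .$$
Both factors are lower triangular with unit diagonal, because the copies are consecutive and $G-I$ is strictly lower triangular. Since $U^t\Delta_1'=0$, we have $G_2\Delta_1'G_2^t=\Delta_1'$. Also $G_2G_2^t=I+U(GG^t-I)U^t$. Therefore
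$$G'G'^t=G_2(I+\Delta_1')G_2^t+O(\delta)=\Lambda'+O(\delta),$$
$$G'^tw'=G_1^tUG^tw=G_1^t(e\otimes w_\circ)+O(\delta)=e'+O(\delta).$$
This completes the induction.

The $\Delta_j$ have mutually orthogonal ranges, so $\|\Lambda-I\|\le\eta$. On the convex set $\frac12I\preceq\Lambda\preceq2I$, the Cholesky map is Lipschitz in Frobenius norm with an absolute constant. Indeed, $R^{-1}dR$ is the lower triangular part of $R^{-1}(d\Lambda)R^{-t}$ with the diagonal halved. For small $\delta$, (8) now gives $\|R-G\|_F\le C|\mathcal I|^{1/2}\delta$, and so $\|R^{-t}e-w\|\le C|\mathcal I|^{1/2}\delta$. Running the construction with $c\delta^2$ in place of $\delta$ proves (c). ∎

## Proof of Lemma 3

**(a)** The range of $\tilde\Delta_j$ lies in $(\mathbb R^{V_{j-1}}\otimes A_{j-1})\oplus(\mathbb R^{V_j}\otimes B_j)$. These spaces are orthogonal to each other and to $\mathbb R^{V_\tau}\otimes A_\tau$. Moreover $\|\tilde\Delta_j\|\le(1+\sqrt2)\eta$.

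**(b)** Let $X\sim N(0,\Sigma_0)$, and write $X_v^A,X_v^B$ for the two components of $X_v$. By (2), the only correlations between distinct components are those between $X_u^A$ and $X_v^B$ for adjacent $u\in V_{j-1}$ and $v\in V_j$.

We use the following fact about orthogonal projections. Suppose a variable lies in a linear space $\mathcal U$ of Gaussian variables, and the span of its predecessors is the sum of a subspace of $\mathcal U$ and a subspace of $\mathcal U^\perp$. Then its regression on the predecessors lies in $\mathcal U$.

*Inactive nodes.* Let $v\in V_j$ be inactive. Take its connected component in the bipartite graph of $T_j$, and its component in that of $T_{j+1}$. Each has at most $3q$ nodes. Let $\mathcal U$ be spanned by the $A$-components on the lower-numbered side and the $B$-components on the higher-numbered side of these two graphs.

Then $\mathcal U$ contains all coordinates of $X_v$. Every $X_u^A$ and $X_u^B$ either lies in $\mathcal U$ or is orthogonal to it. The predecessors of $X_{v,i}$ are whole vectors $X_u$ and some coordinates of $X_v$, so the fact applies. Hence $X_{v,i}$ has at most $6q|\mathcal I|$ parents.

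*Active nodes.* Let $v\in V_j$ be active. All predecessors of $X_{v,i}$ belong to active nodes. Let $\mathcal Q$ be the component of $v$ in the graph induced by the active nodes of layers $\ge\max(j-1,0)$. Let $\mathcal U$ be spanned by $X_u^A$ for $u\in\mathcal Q\cap V_{j-1}$, and by $X_u$ for the other $u\in\mathcal Q$. Here $V_{-1}=\emptyset$.

This space is orthogonal to $X_u^B$ for $u\in\mathcal Q\cap V_{j-1}$, and to $X_u$ for every active $u\notin\mathcal Q$. By Lemma 2(b), the span of the predecessors splits as required. So all parents of $X_{v,i}$ belong to nodes of $\mathcal Q$.

The set $\mathcal Q$ lies within the active network of one block, so $|\mathcal Q|\le(\tau+1)qD$. This proves the in-degree bound. Further, $|\mathcal Q\cap V_j|\le h$ for $j\le1$. For $j\ge2$ we have $|\mathcal Q\cap V_j|\le q$, since beyond layer 1 the active graph consists of disjoint $q$-ary trees followed by disjoint routes. For fixed $j$, the number of edges into active variables of layer $j$ is thus at most
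$$|\mathcal I|^2\sum_{\mathcal Q}|\mathcal Q\cap V_j|\,|\mathcal Q|\le|\mathcal I|^2\,hq\cdot2(\tau+1)qN .$$
Summing over $j$ and adding the inactive variables proves (b).

**(c)** Let $T_j^\pi$ be the restriction of $T_j$ to active nodes. Put $\phi_0=\mathbf 1_x$ and $\phi_j=T_j^\pi\phi_{j-1}$. Each $T_j^\pi$ is an isometry, except where groups of $q$ selectors merge into single nodes. At such a step $\phi_{j-1}$ is constant on each group. In both cases
$$(T_j^\pi)^t\phi_j=\phi_{j-1}. \tag{9}$$
So the $\phi_j$ are unit vectors. Following the routes shows that $\phi_\tau=\varphi_x$.

Define an isometry $\Phi$ by $\Phi z=\phi_j\otimes z$ for $z\in F_j$. If $\Sigma_{\rm act}$ is the covariance of the active variables, then (2) and (9) give
$$\Sigma_{\rm act}\Phi=\Phi\Lambda .$$

For $i\in\mathcal I_0$, consider $\xi_i=\langle\Phi R^{-t}\mathbf 1_i,X\rangle$. It has unit variance. Since $R^{-t}$ is upper triangular, $\xi_i$ is a positive multiple of $X_{x,i}$ plus a combination of predecessors. Its covariance with the active variables is $\Phi\Lambda R^{-t}\mathbf 1_i=\Phi R\mathbf 1_i$. This vector is supported on $X_{x,i}$ and on variables with index greater than $i$, so it vanishes on all predecessors.

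Hence $\xi_i$ is the innovation of $X_{x,i}$. By linearity, $L_\pi^t(\mathbf 1_x\otimes e)=\Phi R^{-t}e$. Since $\Phi w=\varphi_x\otimes w$, Lemma 2(c) finishes the proof. ∎

## Proof of Lemma 4

We begin with (b), which the other parts use.

**(b)** From (4), $K^*_{XY}=-L_\pi^tE$. By Lemma 3(c), each live hub contributes at most $\theta D\delta$ to the Frobenius error. The total is at most $\theta DN\delta\le\theta/p$.

Given $Y$, the vector $X$ is $N(\Gamma Y,\Sigma_0)$ with $\Gamma=-\Sigma_0K^*_{XY}$. Part (b) and Lemma 3(a) therefore give
$$\|\Gamma-\theta\,\Theta\otimes w\|_F\le2\theta/p. \tag{10}$$

**(a)** Place $Y$ first, followed by $X$ in the order of Section 4.3. The matrix $E$ adds at most $D$ parents to each hub variable, and at most $|\mathcal I|hN$ edges in total. By Lemma 3(b) and (3), A1 holds for large $p$.

The number of sets $\mathcal Y_x$ containing a given index is binomial, with mean at most $N/(D\ell)=o(p/D^2)$. Also $p/D^2\ge q^{10}$. By Chernoff's bound, all these numbers are at most $p/D^2$ with probability tending to one.

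On this event the incidence matrix of the sets has row sums $D$ and column sums at most $p/D^2$, so its squared norm is at most $p/D$. As the $\varphi_x$ are orthonormal, $\|\Theta\|^2\le p$. Since $\theta^2p\to0$, (10) gives $\|\Gamma\|\to0$. Thus $\|\Sigma^*-I\|\le3\eta+o(1)$, which implies A2.

**(c)** Given $W=\mu\Theta+Z$, draw independent standard Gaussian matrices $\mathbf Y\in\mathbb R^{n\times M}$ and $Z'\in\mathbb R^{n\times N}$. As $M\le n$, we have $\|\mathbf Y\|\le3\sqrt n$ with probability tending to one. On this event put
$$\mathbf O=\frac{\mathbf YW^t}{3\sqrt n}+\Big(I-\frac{\mathbf Y\mathbf Y^t}{9n}\Big)^{1/2}Z' .$$
Conditionally on $\mathbf Y$, the matrix $\mathbf O-\theta\mathbf Y\Theta^t$ has independent standard normal entries.

Use the rows of $\mathbf Y$ as observations of $Y$, and the rows of $\mathbf O$ as observations of $(\langle w,X_v\rangle)_{v\in V_\tau}$. Draw the orthogonal component of $X$ independently from its law under $\Sigma_0$, and add the padding variables. By Lemma 3(a), this gives $n$ independent observations with
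$$X\mid Y\sim N(\theta(\Theta\otimes w)Y,\Sigma_0).$$
By (10), their KL divergence from $n$ observations of (4) is at most $Cn\theta^2/p^2\to0$. Pinsker's inequality gives the claim. The map uses only $\Sigma_0$ and $w$, which are explicit and do not depend on $\pi$ or the $\mathcal Y_x$. ∎

## Proof of Theorem 1

We may take $\varepsilon<1$. Suppose the infimum is at least $c_0>0$ along a subsequence. We construct a test for a planted clique of size $k$. Steps 1–3 describe the procedure and analyze it when a clique is present.

**Step 1: a binary matrix.** We form a $D\ell\times M$ binary matrix. Its rows fall into $h$ classes of size $g\ell$, and its columns into $h$ classes of size $D\ell$. The desired law is as follows:

- Each row class has $g$ marked rows, and each column class has $D$ marked columns, all chosen uniformly and independently across classes.
- An entry is one if its row and column are both marked. All other entries are independent fair bits.
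- The $m$ marked columns correspond to vertices of the clique.

Under H2, assign $g$ parts of the graph to each row class and $D$ parts to each column class, using no part twice. This is possible because $D+m=o(k)$. Take the corresponding adjacency submatrix. Pad the classes with dummy rows and columns of fair bits, and shuffle within each class.

Under H1 we have $\sigma=1$, so $h=1$ and $g=D=m$. For each pair $u,u'\le D\ell$, take the first $u$ vertices as rows and the last $u'$ as columns, then pad and shuffle. The two vertex sets are disjoint since $D\ell=o(p)$.

The first $D\ell$ vertices contain at least $2D$ clique vertices in expectation, and so do the last $D\ell$. By Chebyshev's inequality, with probability tending to one some pair $(u,u')$ gives exactly $D$ on each side. The smallest such pair depends only on the location of the clique, so its matrix has the desired law. We run the remaining steps for all pairs.

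**Step 2: a Gaussian matrix.** We use a rejection kernel as in [16], [18]. Let $\varrho(z)=\exp(\mu z-\mu^2/2)$ and $\bar\varrho=\min(\varrho,2)$. Replace each one by a draw with density proportional to $\bar\varrho$ relative to $N(0,1)$. Replace each zero by a draw with density proportional to $2-\bar\varrho$. Since
$$\mathbb E_{N(0,1)}(\varrho-\bar\varrho)\le\mathbb P\{N(\mu,1)>\mu^{-1}\log2\}\le\exp(-c\log^2p),$$
marked entries become $N(\mu,1)$ and fair bits become $N(0,1)$, up to total variation $o(1)$ for the whole matrix. Multiply the entries in row class $i$ and column class $j$ by $H_{ij}$. The mean now has the form of the contribution of block 1 to $\mu\Theta$.

For each other live block, draw its sets $\mathcal Y_x$ and append its $D$ rows of $\mu\Theta$, with independent standard normal noise. Append rows of pure noise until there are $N$ rows. There is room because $D\ell=o(N)$ and only half of the blocks are live. Finally, shuffle all rows uniformly.

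Up to total variation $o(1)$, the result is $W=\mu\Theta+Z$, where $\pi$ and the $\mathcal Y_x$ have the law in Section 5. Block 1 occupies the marked rows and columns.

**Step 3: denoising.** Apply the map in Lemma 4(c) to $W$ and run the estimator. Put
$$\hat\Theta_{vy}=-\theta^{-1}\langle w,\hat K_{v,y}\rangle\qquad(v\in V_\tau),$$
where $\hat K_{v,y}$ is the part of column $y$ in the rows of node $v$. By Lemma 4 and (3), with probability at least $c_0-o(1)$,
$$\|\hat\Theta-\Theta\|_F^2\le Cp^{-\varepsilon}sd\log^2p\le\zeta Nm,\qquad\zeta:=C'p^{15/r-\varepsilon}\log^2p\to0. \tag{11}$$

In the exact Gaussian experiment, relabeling the live blocks preserves their joint law and does not change $\Theta$. There are $N/(2D)$ live blocks. Hence the expected squared error in the rows of block 1, restricted to the event (11), is at most $2\zeta Dm$.

By Markov's inequality, with probability at least $c_0-o(1)$, some row $v$ of block 1 has squared error at most $\sqrt\zeta\,m$. The set $\{y:|\hat\Theta_{vy}|>1/2\}$ then differs from the set of marked columns in at most $4\sqrt\zeta\,m=o(m)$ elements.

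**Step 4: the test.** For every row $v$, form this thresholded set and discard its dummy columns. Declare that a clique is present if some resulting set has at least $m/2$ vertices and edge density at least $3/4$ in the input graph.

If a clique is present, Step 3 shows that this happens with probability at least $c_0-o(1)$ along the subsequence. In $G(p,1/2)$, the probability that any such set exists is at most
$$\sum_{u\ge m/2}p^u\exp\{-u(u-1)/16\}\to0,$$
because $m\ge q\asymp p^{1/r}$. The sum of the error probabilities is at most $1-c_0+o(1)$ along the subsequence, which contradicts H1 or H2.

It remains to account for finite precision. The reduction uses power series coefficients, matrix arithmetic, positive semidefinite square roots and one-dimensional sampling. All can be carried out to accuracy $2^{-\mathrm{poly}(p)}$ in polynomial time. Each coordinate of the target sample has a bounded density. With enough extra bits, the digits read by the estimator therefore agree with those of the exact construction with probability $1-o(1)$. ∎

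## Proof of Corollary 1

For $\hat K\succ0$, the KL divergence of $N(0,\hat K^{-1})$ from the truth $N(0,\Sigma)$ is $\frac12\sum_i(x_i-1-\log x_i)$, where $x_i$ are the eigenvalues of $\Sigma^{1/2}\hat K\Sigma^{1/2}$. Under A2, it tends to zero exactly when $\|\hat K-K\|_F$ does. The positive statements follow from Proposition 1. If $\nu<\sigma+\alpha$, apply Theorem 1 with $\varepsilon<\sigma+\alpha-\nu$, so that $p^{-\varepsilon}sd/n\to\infty$. ∎

## References

[1] A. Dallakyan and M. Pourahmadi, "Learning Bayesian networks through Birkhoff polytope: A relaxation method," arXiv:2107.01658, 2021.

[2] M. Teyssier and D. Koller, "Ordering-based search: A simple and effective algorithm for learning Bayesian networks," *UAI*, 2005.

[3] Q. Ye, A. Amini and Q. Zhou, "Optimizing regularized Cholesky score for order-based learning of Bayesian networks," *IEEE TPAMI*, 2021.

[4] A. Shojaie and G. Michailidis, "Penalized likelihood methods for estimation of sparse high-dimensional directed acyclic graphs," *Biometrika*, 2010.

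[5] K. Khare, S.-Y. Oh, S. Rahman and B. Rajaratnam, "A scalable sparse Cholesky based approach for learning high-dimensional covariance matrices in ordered data," *Machine Learning*, 2019.

[6] V. Zantedeschi, L. Franceschi, J. Kaddour, M. Kusner and V. Niculae, "DAG learning on the permutahedron," arXiv:2301.11898, 2023.

[7] S. Oh, S.-Y. Oh and G. Park, "Relaxed sparsest-permutation formulation for causal discovery at scale," arXiv:2605.05568, 2026.

[8] S. van de Geer and P. Bühlmann, "$\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs," *Ann. Statist.*, 2013.

[9] A. Rothman, P. Bickel, E. Levina and J. Zhu, "Sparse permutation invariant covariance estimation," *Electron. J. Statist.*, 2008.

[10] D. Chickering, D. Heckerman and C. Meek, "Large-sample learning of Bayesian networks is NP-hard," *JMLR*, 2004.

[11] M. Gao, W. M. Tai and B. Aragam, "Optimal estimation of Gaussian DAG models," arXiv:2201.10548, 2022.

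[12] C. Daskalakis, V. Kandiros and R. Yao, "Learning Gaussian DAG models without condition number bounds," arXiv:2511.06164, 2025.

[13] R.-D. Buhai, J. Ding and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," arXiv:2402.14103, 2024.

[14] V. Chandrasekaran and M. Jordan, "Computational and statistical tradeoffs via convex relaxation," *PNAS*, 2013.

[15] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," *COLT*, 2013.

[16] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Statist.*, 2015.

[17] C. Gao, Z. Ma and H. Zhou, "Sparse CCA: Adaptive estimation and computational barriers," *Ann. Statist.*, 2017.

[18] M. Brennan, G. Bresler and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," *COLT*, 2018.

[19] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," *COLT*, 2020.

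[20] D. Larson, "Nest algebras and similarity transformations," *Ann. of Math.*, 1985.

[21] V. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.

[22] E. Bernstein and U. Vazirani, "Quantum complexity theory," *SIAM J. Comput.*, 1997.

[23] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
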